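\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[scale=0.8]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}

\title{Self-calibration lets mass-action systems reject oscillating disturbances exactly, for an open set of rate constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral structures allow a mass-action system to reject constant disturbances without any tuning of its rate constants. Under an oscillating disturbance they fix only a weighted time average. Known designs that do better need exact relations among rate constants, or a limit of infinite gain. We prove that neither is necessary. Given a number of sinusoids and a bound on their amplitudes and frequencies, we construct one network that rejects every such load with zero asymptotic error. It does so for an open set of all its rate constants and an open set of initial states, with every concentration bounded away from zero and infinity. The result follows from a general theorem. On a prescribed compact set, any polynomial system with rational coefficients that is affine in its bounded Lipschitz inputs can be realized by such a network, up to unknown constant units and an exponentially decaying error. The network calibrates its own reactions, and stores the corrections in the frequencies of three-phase oscillators. We also obtain locally stable insulators that transmit a signal with zero asymptotic error, for generic modules with a hyperbolic attracting periodic regime. The open sets are not quantified and may be small, and the reactions have high molecularity.
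\end{abstract}

\section{Introduction}

The rate constants of a biochemical system are never known or set exactly. For this reason, a behaviour is called robust if it persists when all the rate constants are varied independently, and fine-tuned if it requires equalities among them. A basic question is which \emph{exact} behaviours can be robust.

The best known answer is the maintenance of a constant level. A species has \emph{absolute concentration robustness} (ACR) if it takes the same value $q$ at all positive steady states, and Shinar and Feinberg gave a structural condition for this \cite{SF}. Cappelletti, Gupta and Khammash showed that the networks satisfying this condition contain a linear constrained integrator \cite{CGK}. They deduced that, under a class of time-dependent disturbances, one of three things happens: some species dies out or grows without bound, the ACR species oscillates around $q$, or its deviation from $q$ is integrable. They then proposed these networks as \emph{insulators}, which pass a signal to a downstream module and cancel the load that the module exerts \cite{DNS}. In their example the signal is a sinusoid, and the transmission error is small but does not vanish.

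This leaves open whether the first two alternatives can be removed. Can a mass-action system reject an oscillating load, or transmit an oscillating signal, exactly and without fine tuning?

There is good reason to expect a negative answer. By the internal model principle, exact rejection calls for a subsystem that generates the disturbance \cite{FW,So}. Constants are generated by integrators, which chemistry builds from stoichiometry alone, and the resulting theory of robust perfect adaptation to constant disturbances is well developed \cite{BGK,XD,GK,AL,HGK}. Sinusoids are generated by harmonic oscillators. The known exact chemical realizations of these, and of general linear or polynomial systems, prescribe relations among the rate constants \cite{OK,FGBP}. One can avoid such relations by accepting an error: this is the case for time-scale separation \cite{DNS,CGK} and for the recent universal approximation theorem of Briat \cite{Br}. One can also let a catalyst grow without bound until it overwhelms the load (see \cite{JC} for criteria of this kind). Finally, the results on computation with arbitrary rates in \cite{CDRS,CDL} concern limits of concentrations as piecewise affine functions of the initial state, and not signals in real time.

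In this paper we show that the answer is nevertheless positive. Our main result, Theorem~\ref{thm:realization}, removes fine tuning from polynomial designs in general. Take a polynomial system with rational coefficients that is affine in its inputs, a compact set of states, and bounds on the inputs and their speed. Then some mass-action network reproduces the system, up to constant units and an exponentially decaying error, for an open set of rate constants and initial states. None of its internal concentrations approaches zero or infinity.

We give two applications. Theorem~\ref{thm:rejection} provides a single network that rejects all sums of a given number of sinusoids, with unknown frequencies and amplitudes below a given bound. Theorem~\ref{thm:insulator} provides an insulator with zero asymptotic error for generic modules whose insulated regime is a hyperbolic attracting periodic orbit. It works from initial states near that regime, and tolerates small changes in the parameters of the modules and in its own. To our knowledge, these are the first mass-action systems with either property on an open set of rate constants and with concentrations confined to a compact subset of the positive orthant. They are existence results: the networks are large, the molecularity is high, and we do not estimate the open sets.

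The new ingredient is a seven-species network that holds a concentration exactly constant at any value of an interval, without a conservation law and without fine tuning. We combine it with several known ideas: the explicit solution of the Morse oscillator \cite{Sl}, slow adaptation under persistent excitation \cite{An}, the representation of real numbers by differences of concentrations \cite{OK}, and the testing of a device against linear identities, as in \cite{BLR}. The ideal controller behind Theorem~\ref{thm:rejection} is a variant of the adaptive internal models of \cite{Ni,SIM}. All proofs are in the Supplementary Material.

\section{Examples of fine-tuned and robust behaviour}

\subsection{An illustrative example}

Consider the ACR system
$$A+B\xrightarrow{\ \kappa_1\ }2B,\qquad B\xrightarrow{\ \kappa_2\ }A,$$
and add a load $u(t)$ to the equation of $A$. Whatever the load,
$$\frac{d}{dt}x_B(t)=\kappa_1x_A(t)x_B(t)-\kappa_2x_B(t).$$
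If $x_B$ is bounded, the two reactions have the same long-time average rate. This holds for all rate constants, but it does not force the two rates to agree at each time.

To cancel a sinusoidal load one would like to generate a sinusoid. The usual construction takes two pairs of mutually annihilating species, $U^\pm$ and $V^\pm$, with catalytic production such that
$$\frac{d}{dt}(x_{U^+}-x_{U^-})=\kappa_3x_{V^+}-\kappa_4x_{V^-},\qquad \frac{d}{dt}(x_{V^+}-x_{V^-})=\kappa_5x_{U^-}-\kappa_6x_{U^+}.$$
The two differences form a harmonic oscillator if $\kappa_3=\kappa_4$ and $\kappa_5=\kappa_6$. Otherwise their equations do not close. The design is fine-tuned.

\subsection{A three-phase memory}\label{sec:memory}

Take species $W_1,P_1,W_2,P_2,W_3,P_3$ and $C$, with concentrations $w_j$, $p_j$ and $x_C$. Let $\mu=\prod_{j=1}^3w_j^2p_j$, and consider
\begin{equation}\label{eq:memory}
\begin{aligned}
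\dot w_j&=\mu\,(\kappa_{j1}w_jp_j-\kappa_{j2}w_j),\qquad
\dot p_j=\mu\left(\frac{\kappa_{j3}}{w_j^2}-\frac{\kappa_{j4}}{w_j}\right),\qquad j=1,2,3,\\
\dot x_C&=\mu\,(\kappa_{15}w_1+\kappa_{25}w_2+\kappa_{35}w_3-\kappa_0x_C).
\end{aligned}
\end{equation}
After multiplication by $\mu$, each of the sixteen terms is a monomial, and each negative term contains the species that it consumes. So \eqref{eq:memory} is a mass-action system with sixteen independent rate constants. Each reaction changes a single species, and there is no linear conservation law.

\begin{proposition}\label{prop:memory}
For all rate constants close to $1$ and all $\Omega$ close to $1/\sqrt2$, system \eqref{eq:memory} has a positive periodic solution along which
$$x_C(t)\equiv\frac{1}{\kappa_0\Omega^2}\sum_{j=1}^3\kappa_{j1}\kappa_{j4}\kappa_{j5}.$$
\end{proposition}

The reason is the following. In the time $\tau$ given by $d\tau=\mu\,dt$, each $w_j$ is a constant plus an exact sinusoid, whose frequency depends on the initial state. The three frequencies can therefore be given a common value $\Omega$ even when the rate constants differ. The three oscillations then cancel in the equation of $C$, as in a three-phase power line, if their phases close a triangle. This requires inequalities only, and $\Omega$ remains free.

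Steady states cannot do the same: no network has infinitely many positive steady states in a stoichiometric compatibility class for an open set of rate constants and classes \cite[Corollary~3.5]{FHP}.

\section{Necessary terminology and known results}

Complexes are identified with vectors $y$ of non-negative integers, and $x^y=\prod_ix_i^{y_i}$. A mass-action system is the equation
$$\frac{d}{dt}x(t)=f(x(t))=\sum_{y\to y'}(y'-y)\,\kappa_{y\to y'}\,x(t)^y,$$
with one positive rate constant for each reaction. A species is a \emph{catalyst} of a reaction if it has the same positive coefficient on both sides. A \emph{load} on a species is a term added to its equation.

\begin{definition}
A property of a network holds \emph{robustly} if it holds for all rate constants in a non-empty open set and all initial states in a non-empty open set. A group of concentrations is \emph{confined} if it remains in a compact subset of the positive orthant.
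\end{definition}

A linear constrained integrator for an ACR species $X_n$ with value $q$ is a linear function $\langle\gamma,x\rangle$ whose derivative is a monomial times $x_n^k-q^k$, for some integer $k\neq0$. The result of \cite{CGK} described in the Introduction is the following.

\begin{theorem}[{\cite[Theorem~6.1]{CGK}}]\label{thm:CGK}
Suppose that such an integrator exists, and add to the system a disturbance orthogonal to $\gamma$. Then every solution has at least one of these properties:
\begin{enumerate}[(a)]
\item some concentration tends to $0$ or to infinity along a sequence of times;
\item $x_n$ oscillates around $q$;
\item $\int_t^\infty|x_n(s)-q|\,ds\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

A residual oscillation is unavoidable for a network that operates near a stable steady state, whatever its structure. This is a standard consequence of linearization.

\begin{proposition}\label{prop:steady}
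Let $\bar x$ be a positive steady state of a mass-action system that is linearly stable within its compatibility class, and let $X_n$ be any species. For all but finitely many $\omega>0$ the following holds. If the load $\varepsilon\sin\omega t$ acts on $X_n$, with $\varepsilon\ne0$ small enough, then $x_n(t)$ does not converge along any solution that starts close enough to $\bar x$.
\end{proposition}

The networks constructed below escape this obstruction because they oscillate internally even when there is no load.

\section{Self-calibrating networks}

\subsection{Control Theory background}

In adaptive control, an unknown gain $\kappa$ is corrected by an adjustable factor, which is moved until an error signal vanishes. In chemistry the natural factor is the concentration of a catalyst. The catalyst must be movable, and it must stay at whatever value it has reached once the error is zero. A conserved catalyst cannot be moved. A catalyst that is simply produced and degraded settles at a value dictated by further unknown constants. The species $C$ of Section~\ref{sec:memory} has both required properties.

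We also need a sensor that is not misled by its own rate constants. Let $\eta(t)$ be a signed sum of reaction rates, and let a species $E$ obey
\begin{equation}\label{eq:sensor}
\frac{d}{dt}x_E(t)=\eta(t)+x(t)^y\big(\kappa-\kappa'x_E(t)\big).
\end{equation}
If $\kappa$ and $\kappa'$ are large, then $x_E-\kappa/\kappa'$ is approximately proportional to $\eta\,x^{-y}$. Such products are what an adaptive law needs. If $\eta\equiv0$, then $x_E\equiv\kappa/\kappa'$ is an exact solution however $x(t)$ varies, by the same mechanism that produces ACR. A wrong value of $\kappa/\kappa'$ then only multiplies some rate constants of the memory by constant factors, and Proposition~\ref{prop:memory} tolerates this.

\subsection{Calibration of reaction rates}

A linear integrator enforces a linear relation among reaction rates on average. Our first result enforces such relations at each time, asymptotically, when they are attainable and determine the rate constants.

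Fix species $X_1,\dots,X_d$ and complexes $y_0,\dots,y_N$, not necessarily distinct. Fix a matrix $(\Theta_{lr})_{1\le l\le L,\,0\le r\le N}$ with entries in $\{-1,0,1\}$, and a number $M\geq1$.

\begin{definition}
Let $k^*\in\RR^{N+1}_{>0}$ with $k_0^*=1$. A signal $x\colon[0,t_1]\to[1/M,M]^d$ is \emph{admissible for $k^*$} if it is $M$-Lipschitz and
\begin{enumerate}[(i)]
\item $\sum_{r=0}^N\Theta_{lr}k_r^*\,x(t)^{y_r}=0$ for all $l$ and $t$;
\item for all $s\in\RR^N$ and all intervals $[t,t+1]\subseteq[0,t_1]$,
$$\int_t^{t+1}\sum_{l=1}^L\Big(\sum_{r=1}^N\Theta_{lr}s_r\,x(t')^{y_r}\Big)^2dt'\geq\frac{|s|^2}{M}.$$
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:calibration}
For every $a^\circ>0$ there is a network on $X_1,\dots,X_d$ and auxiliary species, together with nominal rate constants, a nominal auxiliary state and a number $\gamma>0$, such that the following holds.
\begin{enumerate}
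\item No reaction changes any $X_i$. There are distinguished reactions $0,\dots,N$ with rates $k_r(t)\,x(t)^{y_r}$, where $k_r$ is a rate constant times a monomial in the auxiliary species.
\item Let $\delta>0$. Suppose that the rate constants and the initial auxiliary state are close enough to the nominal ones, and that $k^*$ is close enough to $(1,\dots,1)$. Then, for all signals admissible for $k^*$, the auxiliary species are confined to a common compact set and
$$|k_r(t)-a\,k_r^*|\leq\delta e^{-\gamma t},\qquad 0\le r\le N.$$
The number $a$ depends only on the rate constants, and $|a-a^\circ|<\delta$.
\end{enumerate}
\end{theorem}

\subsection{Exact realization of polynomial systems}

Stoichiometry supplies exact relations to which Theorem~\ref{thm:calibration} applies. If $x_S-x_Z-x_D$ is conserved, then multiplying this identity by a monomial gives a linear relation among four reaction rates. Enough relations of this kind calibrate all the monomials of a given degree against each other. Polynomials with integer coefficients are then obtained by stoichiometry. This leads to our main result.

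\begin{theorem}\label{thm:realization}
Let $g^0,\dots,g^m\colon\RR^n\to\RR^n$ and $h_1,\dots,h_m\colon\RR^n\to\RR$ be polynomials with rational coefficients. Let $K\subset\RR^n$ be compact, $M\geq1$, and $a_0^\circ,\dots,a_m^\circ>0$. Then there are a number $\gamma>0$ and a network, with port species $X_1,\dots,X_m$ and internal species that include $Z_0,\dots,Z_{n+1}$, with the following property. Write
$$\lambda=x_{Z_0}-x_{Z_{n+1}},\qquad\zeta_i=\frac{x_{Z_i}-x_{Z_{n+1}}}{\lambda}\quad(1\le i\le n).$$
For every $\delta>0$ there are a non-empty open set of rate constants and an open set of initial internal states, on which $\zeta$ takes every value in $K$, for which the following holds.
\begin{enumerate}
\item The quantity $\lambda$ is conserved, and $|\lambda-1|<\delta$.
\item There are constants $a_j$ with $|a_j-a_j^\circ|<\delta$, whose ratios depend only on the rate constants, such that
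\begin{align}
\frac{d}{dt}\zeta&=a_0\,g^0(\zeta)+\sum_{j=1}^ma_jx_j\,g^j(\zeta)+\epsilon_0(t),\label{eq:real1}\\
\text{net production rate of }X_j&=\lambda a_jx_j\,h_j(\zeta)+\epsilon_j(t),\label{eq:real2}
\end{align}
with $|\epsilon_j(t)|\le\delta e^{-\gamma t}$ for $0\le j\le m$. This holds on every interval $[0,t_1]$ on which $\zeta\in K$ and the port concentrations $x_j$ are $M$-Lipschitz with values in $[1/M,M]$.
\item On all such intervals the internal species are confined to a common compact set.
\end{enumerate}
If $h_j=0$, then $X_j$ occurs only as a catalyst.
\end{theorem}

The ports may take part in arbitrary further reactions, known or not. The constants $a_0$, $a_j/a_0$ and $\lambda$ are units of time, of port concentration and of output. Asymptotically, the unknown rate constants affect \eqref{eq:real1} and \eqref{eq:real2} through these units alone.

\begin{example}
Take $m=0$, and let $K$ have a smooth boundary on which $g^0$ points strictly inwards. For small $\delta$, equation \eqref{eq:real1} then holds for all times, so the limit set of $\zeta$ is an invariant set of $g^0$ itself. This applies to the Lorenz system with its classical parameters. For $g^0(\zeta)=2-\zeta^2$ and $K=[1,2]$ we get $\zeta\to\sqrt2$ robustly. This limit depends neither on the initial state nor on any rate constant.
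\end{example}

\section{Rejection of oscillating disturbances}

\subsection{The result}

\begin{theorem}\label{thm:rejection}
For every integer $N\geq1$ and every $R\geq1$ there is a network, with a distinguished species $X$, for which the following holds robustly. For every load on $X$ of the form
\begin{equation}\label{eq:load}
u(t)=u_0+\sum_{i=1}^Nu_i\sin(\omega_it+\varphi_i),\qquad|u_0|,\ |u_i|,\ |\omega_i|\le R,
\end{equation}
all concentrations are confined and $x_X(t)\to q$. The value $q>0$ depends only on the rate constants.
\end{theorem}

The network and the two open sets do not depend on the load. Thus both the extinction or blow-up allowed by Theorem~\ref{thm:CGK} and the residual oscillation of Proposition~\ref{prop:steady} are absent, over an arbitrarily large prescribed range of loads.

\subsection{Insulating properties}

Let an upstream module produce $A^\star$, and let a downstream module use $A$. We describe the two together by
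\begin{equation}\label{eq:env}
\frac{d}{dt}v=F(v,x_A,p),\qquad\frac{d}{dt}x_A=\ell(v,x_A,p).
\end{equation}
Here $v$ collects all variables other than $x_A$, with $v_1=x_{A^\star}$, and $\ell$ is the load. The vector $p$ collects the uncertain parameters, such as rate constants and conserved totals. We assume that $F$ and $\ell$ are polynomials with rational coefficients in all their arguments, as they are for mass-action modules.

A perfect insulator with gain $c>0$ would impose $x_A=c\,x_{A^\star}$, and so produce the \emph{ideal system}
\begin{equation}\label{eq:ideal}
\frac{d}{dt}v=F(v,cv_1,p).
\end{equation}

\begin{theorem}\label{thm:insulator}
Let $\mathcal P$ be an open set of pairs $(p,c)$ with $c>0$. Assume that on $\mathcal P$:
\begin{enumerate}
\item system \eqref{eq:ideal} has a hyperbolic attracting periodic orbit, which depends continuously on $(p,c)$;
\item along this orbit $v_1>0$, and the pair $(v_1,\ell)$ is not constant.
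\end{enumerate}
Then for every $(p^\circ,c^\circ)$ in an open dense subset of $\mathcal P$ there is a network with the following properties. It shares only $A^\star$ and $A$ with the modules, and it uses $A^\star$ only as a catalyst. When it is connected to \eqref{eq:env}, robustly and for all $p$ near $p^\circ$,
$$x_A(t)-c\,x_{A^\star}(t)\to0\quad\text{exponentially fast},$$
$v(t)$ approaches the periodic orbit of \eqref{eq:ideal}, and the species of the network are confined. The gain $c$ is close to $c^\circ$ and depends only on the rate constants of the network. The open set of initial states contains states with $v(0)$ on the orbit for $(p^\circ,c^\circ)$.
\end{theorem}

The theorem covers a periodic signal passed to a passive load, and also a constant signal passed to a module that oscillates by itself. The load need not be a finite sum of sinusoids.

\begin{example}
The test case of \cite{DNS,CGK} has the form $0\rightleftharpoons A^\star$ and $A+Q\rightleftharpoons AQ$, with sinusoidal production of $A^\star$. Let $v_2=x_{AQ}$, and let $p_5$ be the total amount of $Q$. Then
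$$\dot v_1=p_1+p_2v_3-p_3v_1,\qquad\dot v_2=-\ell=p_4x_A(p_5-v_2)-p_6v_2,$$
where $v_3=\sin p_7t$ is generated on the unit circle by
$$\dot v_3=p_7v_4+v_3(1-v_3^2-v_4^2),\qquad\dot v_4=-p_7v_3+v_4(1-v_3^2-v_4^2).$$
The ideal system is a hyperbolic limit cycle that drives two stable scalar linear equations in cascade. Both assumptions hold for all positive parameters with $p_2p_3<p_1\sqrt{p_3^2+p_7^2}$, and the values used in \cite{CGK} satisfy this inequality. For generic parameters in this region, the transmission error can therefore be made to vanish.
\end{example}

\section{Discussion}

Constant levels are not the only behaviour that mass-action systems can maintain both exactly and robustly. By Theorem~\ref{thm:realization}, a rational polynomial design, affine in its inputs, can be freed from fine tuning whenever it operates on a compact set and tolerates small changes of units and a small decaying error. Stoichiometry provides exact identities, internal oscillations make the violations of these identities observable, and the three-phase memory stores the corrections.

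Three limitations suggest further work. First, our stability proofs are perturbative. We do not know whether the open set can be made to contain a prescribed compact set of rate constants. Second, we use reactions of high molecularity. The usual reductions to bimolecular networks introduce either an approximation or new equalities among rate constants, so a bimolecular version needs a new argument. Third, the robustness is with respect to the rate constants of a fixed deterministic model. We make no claim about unmodelled reactions of the internal species, such as dilution, or about molecular noise.

\newpage
\begin{center}{\bfseries\Large Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Notation}

We specify a reaction by its rate monomial and its net effect. This defines a mass-action reaction provided that each consumed species divides the monomial to at least the power in which it is consumed. At the end of a construction, reactions with no effect may be deleted and identical reactions may be merged. Both operations send open sets of rate constants to open sets.

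We consider families of linear systems $\dot z=A(t)z$, defined on intervals, with a common bound on $A$. Such a family is \emph{exponentially stable} if its transition matrices satisfy $\|\Phi(t,t_0)\|\le Ce^{-\gamma(t-t_0)}$ for $t\ge t_0$, with common constants $C,\gamma>0$. Equivalently, for some $T$ and some norm, the transition matrices over all windows of length $T$ have norm at most some fixed number less than $1$. By Gronwall's inequality, the property survives uniformly small changes of $A$.

In a linear system, $O(\varepsilon^k)$ denotes a time-dependent matrix of norm at most $C\varepsilon^k$. The letter $C$ denotes constants that may change from line to line. Other symbols are local to each proof.

\section{Known results}

The next two lemmas are standard two-time-scale estimates (compare \cite{An}). We prove them in the form that we need.

\begin{lemma}\label{lem:slow}
Let $\dot\xi=A(t)\xi$ be exponentially stable, and let $B(t)$ be bounded. Suppose that there are $T_0,c>0$ and a positive definite matrix $Q$ with $\int_t^{t+T_0}(QB+B^\top Q)\le-cI$ on all windows. Then, for each small enough $\varepsilon>0$, the system
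$$\dot s=\varepsilon B(t)s+O(\varepsilon^2)s+O(\varepsilon)\xi,\qquad\dot\xi=A(t)\xi+O(\varepsilon)s+O(\varepsilon)\xi$$
is exponentially stable.
\end{lemma}

\begin{proof}
Choose a multiple $T$ of $T_0$ such that the transition matrices of $A$ over time $T$ have norm at most $1/4$. Consider a window of length $T$, with initial value $(s_0,\xi_0)$ and final value $(s_1,\xi_1)$. On this window, Gronwall's inequality and variation of constants give $|\xi|\le C(|\xi_0|+\varepsilon|s_0|)$ and $|s-s_0|\le C\varepsilon(|s_0|+|\xi_0|)$. Hence
$$|\xi_1|\le\tfrac12|\xi_0|+C\varepsilon|s_0|,\qquad\Big|s_1-s_0-\varepsilon\Big(\int B\Big)s_0\Big|\le C(\varepsilon^2|s_0|+\varepsilon|\xi_0|).$$
With $|s|_Q^2=s^\top Qs$, it follows that $|s_1|_Q\le(1-c'\varepsilon)|s_0|_Q+C'\varepsilon|\xi_0|$ for some $c',C'>0$. So the norm $|s|_Q+4C'\varepsilon|\xi|$ is multiplied by at most $\max\{1-c'\varepsilon+C\varepsilon^2,\,3/4\}$, which is less than $1$.
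\end{proof}

\begin{lemma}\label{lem:fast}
Let $\dot z=A(t)z$ be exponentially stable, and let $D(t)$ be diagonal with entries in $[c,1/c]$, where $c>0$. Then, for each large enough $J$, the system
$$\dot z=A(t)z+O(1)e,\qquad\dot e=-JD(t)e+O(1)z+O(1)e$$
is exponentially stable, provided that the bounds $O(1)$ do not depend on $J$.
\end{lemma}

\begin{proof}
Choose $T$ such that the transition matrices of $A$ over time $T$ have norm at most $1/4$. Start a window at time $0$ with $|z|+|e|=1$. The term $-JDe$ is dissipative, so $|z|+|e|\le C$ on $[0,T]$, uniformly in $J$. Hence $|e(t)|\le\exp(-cJt)+C/J$, and $\int_0^T|e|\le C/J$. Therefore $|z(T)|+|e(T)|\le1/4+C/J+\exp(-cJT)$.
\end{proof}

The following characterization of periodic stabilizability and detectability is used only for Theorem~\ref{thm:insulator}. Its hypotheses say that the uncontrollable, respectively unobservable, Floquet multipliers lie inside the unit circle.

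\begin{theorem}[see \cite{BB}]\label{thm:periodic}
Let $\mathsf A,\mathsf B,\mathsf C$ be continuous $T$-periodic matrices.
\begin{enumerate}
\item If every initial state of $\dot z=\mathsf Az+\mathsf Bu$ admits an input for which $z\to0$, then $\mathsf A+\mathsf B\mathsf K$ is exponentially stable for some continuous $T$-periodic $\mathsf K$.
\item If every solution of $\dot z=\mathsf Az$ with $\mathsf Cz\equiv0$ tends to $0$, then $\mathsf A-\mathsf L\mathsf C$ is exponentially stable for some continuous $T$-periodic $\mathsf L$.
\end{enumerate}
\end{theorem}

\section{Structural properties of the three-phase memory}\label{sec:memproof}

In this section a prime denotes the derivative in the time $\tau$, where $d\tau=\mu\,dt$. The \emph{nominal} values are $1$ for all rate constants, and $\Omega=1/\sqrt2$.

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Fix $j$, and set $A_j=\kappa_{j1}\kappa_{j4}$, $B_j=\kappa_{j1}\kappa_{j3}$ and $v_j=\kappa_{j1}p_j-\kappa_{j2}$. Then
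$$w_j'=w_jv_j,\qquad v_j'=\frac{B_j}{w_j^2}-\frac{A_j}{w_j},$$
so $\log w_j$ moves in a Morse potential. Differentiation shows that
$$\Omega_j^2=\frac{2A_j}{w_j}-\frac{B_j}{w_j^2}-v_j^2$$
is conserved. Eliminating $v_j^2$ gives
$$w_j''=w_jv_j^2+\frac{B_j}{w_j}-A_j=A_j-\Omega_j^2w_j,\qquad(w_j')^2=2A_jw_j-B_j-\Omega_j^2w_j^2.$$
With $R_j(\Omega)=\sqrt{A_j^2-B_j\Omega^2}$, we obtain
\begin{equation}\label{eq:angle}
w_j=\frac{A_j+R_j(\Omega_j)\cos\theta_j}{\Omega_j^2},\qquad w_jv_j=-\frac{R_j(\Omega_j)\sin\theta_j}{\Omega_j},\qquad\theta_j'=\Omega_j.
\end{equation}
At the nominal values, $w_j=2+\sqrt2\cos\theta_j$ and $v_j^2\le1/2$, so $w_j$ and $p_j$ are positive. By \eqref{eq:angle}, $(\theta_j,\Omega_j)$ are smooth coordinates near this closed curve, and they depend smoothly on the rate constants.

Set $\phi_1=0$, and consider the equation
$$\sum_{j=1}^3\kappa_{j5}R_j(\Omega)\,e^{i\phi_j}=0.$$
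At the nominal values it is solved by $\phi_2=2\pi/3$ and $\phi_3=4\pi/3$. The numbers $ie^{i\phi_2}$ and $ie^{i\phi_3}$ are linearly independent over $\RR$. By the implicit function theorem, there are smooth solutions $\phi_2(\Omega),\phi_3(\Omega)$ for all nearby $\Omega$ and rate constants.

If $\Omega_j=\Omega$ and $\theta_j=\theta_1+\phi_j(\Omega)$ for all $j$, then $\sum_j\kappa_{j5}w_j$ is constant. Hence
$$x_C\equiv\bar c(\Omega):=\frac{1}{\kappa_0\Omega^2}\sum_j\kappa_{j5}A_j$$
solves the last equation of \eqref{eq:memory}. Since $\mu$ is positive and periodic in $\tau$, the solution is periodic in $t$ as well.
\end{proof}

The nominal value of $\bar c$ is $6$. Near the nominal orbit we use the coordinates $\theta=\theta_1$, $\Omega=\Omega_1$ and $\xi=(\psi,\nu,\chi)\in\RR^5$, where
$$\psi_j=\theta_j-\theta-\phi_j(\Omega),\qquad\nu_j=\Omega_j-\Omega\quad(j=2,3),\qquad\chi=x_C-\bar c(\Omega).$$
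Let $\eta$ be the net production rate of $C$ in \eqref{eq:memory}. The system becomes
$$\theta'=\Omega,\qquad\Omega'=0,\qquad\psi'=\nu,\qquad\nu'=0,\qquad\chi'=\eta/\mu,$$
and $\eta=0$ when $\xi=0$. The set $\{\xi=0\}$ is invariant, but not attracting. Feedback from $\eta$ repairs this.

\begin{lemma}\label{lem:memory}
There is a smooth vector field $G$ near the nominal orbit, acting only on $W_2,P_2,W_3,P_3$, with the following property. If $G\eta$ is added to \eqref{eq:memory} with nominal rate constants, then the linearization of the equation for $\xi$ along the nominal orbit is exponentially stable.
\end{lemma}

\begin{proof}
To first order in $\xi$,
$$\eta/\mu=\alpha^\top\psi+\beta^\top\nu-\chi,$$
where $\alpha,\beta$ are smooth functions of $\theta$ and $\alpha_j=-\sqrt2\sin(\theta+\phi_j)$. Let $\tilde\alpha(\theta)$ be the periodic solution of $\tilde\alpha'+\tilde\alpha=\alpha$. Put $\rho=\alpha-\tilde\alpha$ and $\tilde\chi=\chi-\tilde\alpha^\top\psi$. Then
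$$\eta/\mu=\rho^\top\psi+\beta^\top\nu-\tilde\chi,\qquad\rho_j=-\sqrt2\,\operatorname{Im}\Big(\frac{i\Omega}{1+i\Omega}e^{i(\theta+\phi_j)}\Big).$$
The functions $\rho_2,\rho_3$ are linearly independent. Writing $\langle\cdot\rangle$ for the mean over $\theta$, we can thus define $\rho^*=\langle\rho\rho^\top\rangle^{-1}\rho$.

Let $G$ have components $-\varepsilon\rho^*$ along $\psi$, components $-\varepsilon^2\rho^*$ along $\nu$, and no others. It leaves $\theta$, $\Omega$ and $\chi$ fixed, so it acts only on the second and third oscillators. With $s=(\psi,\nu/\varepsilon)$, the linearized system is
$$s'=\varepsilon\begin{pmatrix}-\rho^*\rho^\top&I\\-\rho^*\rho^\top&0\end{pmatrix}s+O(\varepsilon^2)s+O(\varepsilon)\tilde\chi,\qquad\tilde\chi'=-\tilde\chi+O(\varepsilon)s+O(\varepsilon)\tilde\chi.$$
The mean of the displayed matrix is $\left(\begin{smallmatrix}-I&I\\-I&0\end{smallmatrix}\right)$, whose eigenvalues are $e^{\pm2\pi i/3}$. A solution $Q$ of its Lyapunov equation satisfies the hypothesis of Lemma~\ref{lem:slow} with $T_0=2\pi/\Omega$. We fix a small $\varepsilon$ and obtain exponential stability in $\tau$. Stability in $t$ follows because $\mu$ is bounded above and below on the orbit.
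\end{proof}

\section{Proofs of the results stated in the main text}

\subsection{Oscillating loads near a steady state}

\begin{proof}[Proof of Proposition~\ref{prop:steady}]
Let $e_n$ be the $n$th unit vector. The function $\tilde x=x+(\varepsilon/\omega)\cos(\omega t)e_n$ solves $\dot{\tilde x}=f(\tilde x-(\varepsilon/\omega)\cos(\omega t)e_n)$, which preserves the compatibility classes. Apply the implicit function theorem to the period map on each class near that of $\bar x$. For small $\varepsilon$ we obtain a periodic solution, smooth in $\varepsilon$ and in the class, which attracts all nearby solutions in that class.

The term of order $\varepsilon$ in the corresponding $x$ is a periodic solution of $\dot z=Jz+\sin(\omega t)e_n$, where $J$ is the Jacobian at the steady state of the class. The matrix $J$ has no non-zero imaginary eigenvalue. So the Fourier coefficient of $z_n$ at $\omega$ is a non-zero multiple of $H(i\omega)$, where $H(s)=e_n^\top(sI-J)^{-1}e_n$.

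Since $sH(s)\to1$ as $s\to\infty$, the rational function $H$ for the class of $\bar x$ has finitely many zeros. If $i\omega$ is not one of them, then $|H(i\omega)|$ is bounded below on nearby classes. The periodic function that $x_n$ approaches is then non-constant for small $\varepsilon\neq0$.
\end{proof}

\subsection{Calibration of reaction rates}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
We first stabilize the calibrated regime by an arbitrary feedback, and then replace the feedback by reactions.

\emph{Step 1: the base network.} For each $r=1,\dots,N$ take a separate copy of \eqref{eq:memory}, with output species $C_r$. Distinguished reaction $r$ has reactant complex $y_r+C_r$ and rate constant $\kappa_r$, with nominal value $a^\circ/6$. Distinguished reaction $0$ has reactant complex $y_0$ and rate constant $a$, with nominal value $a^\circ$. For now these reactions have no effect.

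We call \emph{error fluxes} the $N$ net production rates of the species $C_r$ and the $L$ sums $\eta_l=\sum_r\Theta_{lr}k_rx^{y_r}$. Each is a sum of reaction rates with coefficients $\pm1$. None involves a reaction that changes a species $W_j$ or $P_j$.

In memory $r$ use the coordinates $(\theta_r,\Omega_r,\xi_r)$ of Section~\ref{sec:memproof}, the index now denoting the memory. Replace $\Omega_r$ by
$$s_r=\log\frac{\kappa_r\,\bar c(\Omega_r)}{a\,k_r^*},\qquad\text{so that}\qquad k_r=a\,k_r^*e^{s_r}+\kappa_r\chi_r.$$
By condition (i),
\begin{equation}\label{eq:eta}
\eta_l=\sum_{r=0}^N\Theta_{lr}(k_r-a\,k_r^*)\,x^{y_r}.
\end{equation}
From now on we use \eqref{eq:eta} as the formula for $\eta_l$, and (i) is not needed again. With $z=(s,\xi)$, all error fluxes vanish at $z=0$, for every $x$.

In Steps 2 and 3, linearizations are taken at $z=0$, with nominal rate constants and $k^*=(1,\dots,1)$. They form a family, indexed by the initial phases $\theta_r$ and by the $M$-Lipschitz signals in $[1/M,M]^d$ that satisfy (ii).

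\emph{Step 2: an ideal feedback.} Add to each memory the feedback of Lemma~\ref{lem:memory}. It does not change $s$. Let $R(x)$ be the matrix with entries $\Theta_{lr}x^{y_r}$, $r\ge1$. To first order,
$$(\eta_1,\dots,\eta_L)^\top=a^\circ R(x)(s+\chi/6).$$
Add to the first oscillator of memory $r$ the feedback that leaves $\theta_r$ fixed and changes $s_r$ at the rate $-(\varepsilon/a^\circ)\sum_lR_{lr}(x)\eta_l$. The linearization becomes
$$\dot s=-\varepsilon R^\top R\,s+O(\varepsilon)\xi,\qquad\dot\xi=A(t)\xi+O(\varepsilon)s+O(\varepsilon)\xi,$$
where $A$ is exponentially stable by Lemma~\ref{lem:memory}. By (ii), Lemma~\ref{lem:slow} applies with $Q=I$. Fix $\varepsilon$ so that this system is exponentially stable.

Let $\mathbf x$ collect $x$ and the concentrations of all memory species. The total feedback is a finite sum of terms, each of which adds an error flux times a continuous function of $\mathbf x$ to the equation of some $W_j$ or $P_j$. The error fluxes vanish at $z=0$. So the linearization involves only the values of these functions on a compact subset of the positive orthant, namely $[1/M,M]^d$ times the nominal orbits. By the Stone--Weierstrass theorem, we can replace them by polynomials in the reciprocals of the concentrations and keep exponential stability.

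The feedback now consists of finitely many terms
\begin{equation}\label{eq:terms}
\pm g_i\,\mathbf x^{-\alpha_i}\,\eta^{(i)},\qquad g_i>0.
\end{equation}
Here $\alpha_i$ is a vector of non-negative integers, $\eta^{(i)}$ is an error flux, and term $i$ acts on one oscillator species.

\emph{Step 3: chemical implementation.} Return to the base network. For term $i$, select the reaction that produces its oscillator species if the sign in \eqref{eq:terms} is $+$, and the reaction that consumes it otherwise. Let $\mathbf x^{\beta_i}$ be the rate monomial of the selected reaction, and put $D_i=\mathbf x^{\alpha_i+\beta_i}/g_i$. Given an integer $J$, introduce a species $E_i$ as follows.
\begin{itemize}
\item Add $E_i$ as a product to each reaction that has coefficient $+1$ in $\eta^{(i)}$, and as a consumed reactant to each reaction that has coefficient $-1$.
\item Add one reaction that produces $E_i$ and one that consumes it, with nominal rates $JD_i$ and $JD_i\,x_{E_i}$.
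\item Add $J$ copies of $E_i$ as a catalyst to the selected reaction.
\end{itemize}
The result is a mass-action network with the first property of the theorem, and each $E_i$ obeys an equation of the form \eqref{eq:sensor}.

Put $e_i=x_{E_i}-1$. The linearization at $(z,e)=0$ is
\begin{equation}\label{eq:lin}
\dot z=A_0z+J\sum_ib_ie_i+O(1)e,\qquad\dot e_i=c_i^\top z-JD_ie_i+O(1)e.
\end{equation}
Here $A_0$ is the linearization of the base network, and $c_i^\top z$ is that of $\eta^{(i)}$. The vector $b_i$ is the contribution of the selected reaction to $\dot z$ on the nominal orbits, and is a smooth function of the phases. The terms $O(1)e$ come from the reactions in which some $E_i$ was added as a consumed reactant. They do not depend on $J$, because no selected reaction occurs in an error flux.

The stable system of Step 2 has matrix $A_1=A_0+\sum_ib_ic_i^\top/D_i$. Set
$$\hat z=z+\sum_i\frac{b_i}{D_i}e_i.$$
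The functions $b_i/D_i$ are uniformly bounded and Lipschitz in time, because $x$ is. In the derivative of $\hat z$ the terms containing $J$ cancel, and we obtain
$$\dot{\hat z}=A_1\hat z+O(1)e,\qquad\dot e_i=-JD_ie_i+O(1)\hat z+O(1)e,$$
with bounds independent of $J$. By Lemma~\ref{lem:fast}, we can fix $J$ so that \eqref{eq:lin} is exponentially stable. This completes the network. The nominal auxiliary state is any point with $(z,e)=0$.

\emph{Step 4: arbitrary nearby rate constants.} Let the vector $\kappa$ of all rate constants be near its nominal value. Let $E_i^*$ be the ratio of the rate constants of the two new reactions that produce and consume $E_i$. Substituting $x_{E_i}=E_i^*$ in the remaining reactions gives the base network with \emph{effective} rate constants. These depend smoothly on $\kappa$ and are close to nominal.

Define $a$, $\theta$ and $z$ as in Step 1, using the effective constants. This is possible because Section~\ref{sec:memproof} applies to all rate constants near $1$. Let $V=(z,(x_{E_i}-E_i^*)_i)$. Each $k_r-a\,k_r^*$ is a smooth function that vanishes at $V=0$.

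At $V=0$ all error fluxes vanish, by \eqref{eq:eta} and Section~\ref{sec:memproof}. Hence each $E_i$ is stationary there, and each memory follows \eqref{eq:memory} with its effective constants. So $\dot V=0$ at $V=0$, for every $x$, $\theta$, $\kappa$ and $k^*$. The exact equations therefore have the form
$$\dot V=\mathcal A(V,\theta,x,\kappa,k^*)\,V,\qquad\dot\theta=\vartheta(V,\theta,\kappa,k^*),$$
with $\mathcal A$ and $\vartheta$ smooth. At $V=0$ and nominal $(\kappa,k^*)$, the matrix $\mathcal A$ is that of \eqref{eq:lin}.

Choose $T$ such that the transition matrices of \eqref{eq:lin} over time $T$ have norm at most $1/2$. Suppose that $|V(t_0)|$ is small and that $(\kappa,k^*)$ is near nominal. On $[t_0,t_0+T]$, or on the part of it where the signal is defined, Gronwall's inequality gives $|V|\le C|V(t_0)|$. It also shows that $\theta$ stays close to the nominal phases with the same value at $t_0$. Since $(\theta,x)$ ranges over a compact set, $\mathcal A$ is uniformly close to the matrix of a member of the family \eqref{eq:lin}. Hence $|V(t_0+T)|\le\frac34|V(t_0)|$.

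By induction, $|V(t)|\le Ce^{-\gamma t}|V(0)|$ with $\gamma=T^{-1}\log(4/3)$. Confinement follows. The bounds on $k_r$ and $a$ follow on shrinking the neighbourhoods according to $\delta$.
\end{proof}

\subsection{Exact realization of polynomial systems}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
In this proof, internal species and their concentrations are denoted by the same letters. We put $x_0=1$.

\emph{Step 1: species.} Besides $Z=(Z_0,\dots,Z_{n+1})$ we use species $D$, $S_0,\dots,S_{n+1}$, $O_1$ and $O_2$. Every reaction will change $S_i$ by the sum of its changes in $Z_i$ and $D$. Thus the quantities
$$T_i=S_i-Z_i-D$$
are conserved.

Let $H\ge1$ bound the degrees of the given polynomials, and let $\Delta$ be a common denominator of their coefficients. Since $\lambda$ and $\lambda\zeta_i$ are integer linear forms in $Z$, we can write
$$\Delta\lambda^Hg_i^j(\zeta)=\sum_{|\alpha|=H}c_{i\alpha}^jZ^\alpha,\qquad\Delta\lambda^Hh_j(\zeta)=\sum_{|\alpha|=H}d_\alpha^jZ^\alpha,$$
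with integer coefficients. Set $c^j_{0\alpha}=c^j_{n+1,\alpha}=0$, and choose an integer $c\ge\max|c^j_{i\alpha}|$.

\emph{Step 2: the reactions to be calibrated.} For each $j=0,\dots,m$ we form a block of reactions. Their rate monomials are $x_j$ times the following:
\begin{enumerate}[(a)]
\item each monomial of degree $H$ in $(Z,D)$, once;
\item $\beta S_i$ and $\beta$, once for each pair $(\beta,i)$, where $\beta$ is a monomial of degree $H-1$ in $(Z,D)$ and $0\le i\le n+1$;
\item if $j\ge1$, each monomial $Z^\alpha$ of degree $H$, repeated $|d^j_\alpha|$ times.
\end{enumerate}
We denote these reactions by their monomials in brackets. We write $[\beta]_i$ for the second reaction in (b), and $[Z^\alpha]'$ for any reaction in (c).

The reaction $[Z^\alpha]$ of type (a) produces $c+c^j_{i\alpha}\geq0$ molecules of $Z_i$ and of $S_i$, for every $i$. The reaction $[Z^\alpha]'$ produces or consumes one $X_j$, according to the sign of $d^j_\alpha$. The other reactions have no effect on the species introduced so far.

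The matrix $\Theta$ of the block has the rows
\begin{equation}\label{eq:relations}
[\beta S_i]-[\beta Z_i]-[\beta D]-[\beta]_i\qquad\text{and}\qquad[Z^\alpha]'-[Z^\alpha],
\end{equation}
and $[D^H]$ plays the role of reaction $0$. Condition (i) holds with $k^*=T_i$ on the reactions $[\beta]_i$, and $k^*=1$ on all others.

\emph{Step 3: excitation.} We now shake the species in directions that do not affect $\lambda$ or $\zeta$. Let $R\ge1$ exceed all $|\zeta_i|$ on $K$. Let $O=(O_1,O_2)$ be a Lotka--Volterra system with four reactions and nominal equations
$$\dot O_1=\nu\,O_1(1-O_2/\bar o),\qquad\dot O_2=\nu\,O_2(O_1/\bar o-1),\qquad\bar o=2R+3.$$
Its positive non-stationary orbits are closed, for any four rate constants. Fix a closed orbit $\Gamma$ of the nominal system on which $O_1,O_2\ge2R+2$. It does not depend on $\nu$. As $\Gamma$ is not contained in a line, there is $w\in(0,1/2]$ such that every linear function of norm $1$ varies by at least $10w$ on $\Gamma$.

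Put $\Pi=\prod_iS_i$ and $\Pi'=\Pi\prod_{i\le n}Z_i$. Add four reactions, with the following nominal rates and effects:
$$\Lambda\Pi O_2,\ \ \Lambda\Pi D:\quad\pm\Big(D+\sum_iS_i\Big);\qquad\qquad\Lambda\Pi'O_1,\ \ \Lambda\Pi'Z_{n+1}:\quad\pm\sum_i(Z_i+S_i).$$
In each pair the first reaction has the sign $+$. The second contains all the species that it consumes.

Let $\mathcal B$ be the set of states with
$$\operatorname{dist}(O,\Gamma)\le w,\quad|Z_{n+1}-O_1|\le w,\quad|D-O_2|\le w,\quad\zeta\in K,\quad\lambda,T_i\in[\tfrac12,2].$$
It is compact and does not depend on $\nu$ or $\Lambda$. On it, all of $Z_i$, $D$ and $S_i$ are at least $1$.

Work on an interval $[0,t_1]$ as in the theorem. Assume for the moment that the coefficients $k_r(t)$ of the reactions in block $j$ satisfy
\begin{equation}\label{eq:boot}
k_r(t)\le3a_j^\circ/\Delta.
\end{equation}
On $\mathcal B$ the differences $Z_i-Z_{n+1}$ then have speed at most some $M_1>0$ that does not depend on $\nu$ or $\Lambda$.

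Choose $\nu$ so that the period of $\Gamma$ is less than $\min\{1,w/M_1\}$. For nearby rate constants and $O(0)$ near $\Gamma$, the period of $O$ obeys the same bound, and its orbit is within Hausdorff distance $w$ of $\Gamma$. Next choose $\Lambda$ so large that $Z_{n+1}-O_1$ and $D-O_2$ move strictly towards $0$ whenever they equal $\pm w$. This too persists for nearby rate constants. A solution that starts in $\mathcal B$ therefore stays there, and it is Lipschitz with a uniform constant.

During one period of $O$, the pair $(Z_i,D)$ stays within $3w$ of a fixed translate of $O(t)$. Since $10w-2(w+3w)=2w$, we conclude:
\begin{equation}\label{eq:vary}
\text{every linear function of $(Z_i,D)$ of norm $1$ varies by at least $2w$ on each window of length $1$.}
\end{equation}

We deduce condition (ii). Suppose that its integral vanishes for some $s$, extended by $s[D^H]=0$. Dividing the first relation in \eqref{eq:relations} by $x_j\beta$ gives
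$$\big(s[\beta S_i]-s[\beta Z_i]\big)Z_i+\big(s[\beta S_i]-s[\beta D]\big)D+T_i\,s[\beta S_i]-s[\beta]_i\equiv0.$$
By \eqref{eq:vary}, $s[\beta Z_i]=s[\beta D]=s[\beta S_i]$ and $s[\beta]_i=T_i\,s[\beta S_i]$. Replacing the factors $Z_i$ by $D$ one at a time shows that $s=0$ on the reactions of type (a). It then vanishes on types (b) and (c) as well.

By the Arzel\`a--Ascoli theorem, the signals on a unit window that obey our bounds, Lipschitz constants, conservation laws and \eqref{eq:vary} form a compact set. The integral in (ii) is continuous and positive on the product of this set with the sphere $|s|=1$, so it has a positive lower bound. Thus there is $M'$ such that, under \eqref{eq:boot}, the signal $(x_j,Z,D,S)$ is admissible with constant $M'$.

\emph{Step 4: calibration.} Apply Theorem~\ref{thm:calibration} to each block, with $M'$ and $a^\circ=a_j^\circ/\Delta$, and with separate auxiliary species. Give the distinguished reactions the additional effects listed in Step 2. This does not alter the equations of the auxiliary species.

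Take the rate constants near nominal. Take the initial states with $\lambda$ and all $T_i$ near $1$, with $O$ near $\Gamma$, with $|Z_{n+1}-O_1|<w$, $|D-O_2|<w$ and $|\zeta_i|<R$, and with the auxiliary species near nominal. This is an open set on which $\zeta$ takes every value in $K$.

As long as \eqref{eq:boot} holds, the signals are admissible, and Theorem~\ref{thm:calibration} gives the stronger bound $k_r\le2a_j^\circ/\Delta$. By continuity, \eqref{eq:boot} holds on all of $[0,t_1]$. So all internal species are confined. Moreover, in block $j$ the coefficients of the reactions of types (a) and (c) differ from one constant $a^{(j)}$ by at most $\delta'e^{-\gamma t}$. This constant depends only on the rate constants, and $\delta'$ is as small as we wish.

No reaction changes $\lambda$. For $1\le i\le n$, up to an error of at most $C\delta'e^{-\gamma t}$,
$$\lambda\dot\zeta_i=\dot Z_i-\dot Z_{n+1}=\sum_{j=0}^ma^{(j)}x_j\sum_\alpha c^j_{i\alpha}Z^\alpha=\sum_{j=0}^ma^{(j)}\Delta\lambda^Hx_j\,g_i^j(\zeta).$$
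Up to a similar error, the net production rate of $X_j$ is $a^{(j)}\Delta\lambda^Hx_jh_j(\zeta)$. These are \eqref{eq:real1} and \eqref{eq:real2}, with $a_j=\Delta\lambda^{H-1}a^{(j)}$. If $h_j=0$, block $j$ has no reaction of type (c), so $X_j$ is only a catalyst.
\end{proof}

\subsection{Rejection of oscillating disturbances}

\begin{proof}[Proof of Theorem~\ref{thm:rejection}]
Let $F$ be the companion matrix of $(s+1)^{2N+1}$, and let $G$ be the last unit vector, so that $(F,G)$ is controllable. Let $k_0$ be a positive integer, chosen below. For $\zeta=(r,\vartheta)\in\RR^{2N+1}\times\RR^{2N+1}$, define $g^0$, $g^1$ and $h$ by
$$g^0(\zeta)+y\,g^1(\zeta)=\Big(Fr+G\big(yh-k_0(y-1)\big),\ -(y-1)r\Big),\qquad h=\vartheta^\top r.$$
Realize this system by Theorem~\ref{thm:realization}, with the single port $X$, with $a_0^\circ=a_1^\circ=1$, and with $K$ and $M$ chosen below. Add the reactions $0\to X$ and $X\to0$, with rate constants $\kappa^+$ and $\kappa^-$ near $k_0$.

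Let a prime denote the derivative in the time $a_0t$. Put $y=a_1x_X/a_0$ and $e=y-1$. Below, $\epsilon$ stands for terms bounded by $C\delta\exp(-\gamma t)$. As long as Theorem~\ref{thm:realization} applies,
$$e'=d-ke+byh+\epsilon,\qquad r'=Fr+G(yh-k_0e)+\epsilon,\qquad\vartheta'=-er+\epsilon,$$
where
$$k=\frac{\kappa^-}{a_0},\qquad b=\frac{\lambda a_1}{a_0},\qquad d=\frac{a_1}{a_0^2}(u+\kappa^+)-k.$$
Once $k_0$ is fixed, we take $\delta$ small and $\kappa^\pm$ close to $k_0$. Then $b\in[\frac12,2]$, $k\geq k_0/2$ and $|k-bk_0|\le1$. Moreover, in the new time $d$ has the form \eqref{eq:load} with $2R$ in place of $R$. Denote its frequencies again by $\omega_i$.

Choose $\vartheta^*$ so that $F+G\vartheta^{*\top}$ has characteristic polynomial $s\prod_i(s^2+\omega_i^2)$. Let $\rho$ be the solution of $\rho'=F\rho+Gd/b$ that is bounded on $\RR$. The function
$$1-\vartheta^{*\top}(sI-F)^{-1}G=\frac{s\prod_i(s^2+\omega_i^2)}{(s+1)^{2N+1}}$$
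vanishes at all the frequencies of $d$, so $\vartheta^{*\top}\rho=d/b$. Both $\vartheta^*$ and $\rho$ are bounded in terms of $N$ and $R$ only.

With $z=r+\rho-Ge/b$, direct substitution gives
\begin{align*}
z'&=Fz+\big(FG+(k-bk_0)G\big)e/b+\epsilon,\\
e'&=-\big(k-bh-\vartheta^{*\top}G\big)e+b(\vartheta-\vartheta^*)^\top r+b\,\vartheta^{*\top}z+\epsilon.
\end{align*}
Let $P$ solve $F^\top P+PF=-I$, and set
$$V=\tfrac12e^2+\tfrac b2|\vartheta-\vartheta^*|^2+z^\top Pz.$$
Restrict the initial states to $|\zeta|<1$ and $|x_X-1|<1/4$. For small $\delta$ we then have $|e(0)|<1/2$ and $V(0)\le V_0$, where $V_0$ depends only on $N$ and $R$.

Consider the region where $|e|\le1/2$ and $V\le V_0+1$. There $\zeta$ lies in the interior of a closed ball $K$ that depends only on $N$ and $R$. In the derivative of $V$, the terms $\pm be(\vartheta-\vartheta^*)^\top r$ cancel. Young's inequality gives, in this region,
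$$|e'+ke|\le C,\qquad V'\le-(k-C)e^2-\tfrac12|z|^2+C\delta\exp(-\gamma t),$$
where $C$ depends only on $N$ and $R$.

Now fix $k_0$ with $k_0/2>2C+1$. Choose $M$ so large that, in the region, $1/M<x_X<M$ and $|\dot x_X|<M$ whenever $\delta\le1$. These choices determine the network and $\gamma$. Finally take $\delta$ so small that the integral of the last term in the bound on $V'$ is less than $1$.

While the solution is in the region, the hypotheses of Theorem~\ref{thm:realization} hold with strict inequalities, so they cannot be the first to fail. The solution cannot reach $|e|=1/2$, because $e'$ points inwards there, and it cannot reach $V=V_0+1$. So it stays in the region forever, and all concentrations are confined. Integrating the bound on $V'$ shows that $e^2$ is integrable. Since $e'$ is bounded, $e\to0$. Thus $x_X\to q=a_0/a_1$, which depends only on the rate constants.
\end{proof}

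\subsection{Insulating properties}

\begin{proof}[Proof of Theorem~\ref{thm:insulator}]
We design a polynomial controller that contains an adjustable copy of the ideal system. It will be realized by Theorem~\ref{thm:realization}, with $X_1=A^\star$, $X_2=A$, $h_1=0$, $h_2=h$ and $(a_0^\circ,a_1^\circ,a_2^\circ)=(1,1,1/c^\circ)$. We omit the errors $\epsilon_j$ until the last step.

\emph{Step 1: the signals to be generated.} Collect all unknown constants in
$$\pi=(p,c,\sigma,\alpha,\beta),\qquad c=\frac{a_1}{a_2},\quad\sigma=\frac{a_1}{a_0},\quad\alpha=\frac1{a_0},\quad\beta=\frac1{\lambda a_1},$$
with nominal value $\pi^\circ=(p^\circ,c^\circ,1,1,1)$. We use the time $a_0t$, denoted again by $t$, and put $e=x_A/c-v_1$. The controller obeys $\zeta'=g^0+y_1g^1+y_2g^2$, with inputs $y_1=\sigma v_1$ and $y_2=\sigma(v_1+e)$. The modules obey
\begin{equation}\label{eq:plant}
v'=\alpha F,\qquad e'=\frac{\alpha}{c\beta}\Big((v_1+e)h-\beta(cF_1-\ell)\Big),
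\end{equation}
where $F$ and $\ell$ are evaluated at $x_A=c(v_1+e)$.

To hold $e=0$ we need $h=\beta(cF_1-\ell)/v_1$. We make this polynomial with an extra variable $\iota$. For $\bar v=(v,\iota)$, and with $F,\ell$ evaluated at $x_A=cv_1$, define
$$f(\bar v,\pi)=\big(\alpha F,\ -\iota^2\alpha F_1+1-\iota v_1\big),\qquad o(\bar v,\pi)=\big(\sigma v_1,\ \beta\iota\,(cF_1-\ell)\big).$$
Along $\bar v'=f$ we have $(1-\iota v_1)'=-(\iota v_1'+v_1)(1-\iota v_1)$. So $\iota=1/v_1$ is invariant, and on the periodic orbit the coefficient $\iota v_1'+v_1$ has positive mean. Hence $\bar v'=f$ has a hyperbolic attracting periodic solution $\bar v(t,\pi)$ with $\iota=1/v_1$. Locally, this solution and its minimal period $T(\pi)$ depend smoothly on $\pi$.

\emph{Step 2: the parameters to be adjusted.} Let $\Sigma(\psi,\pi)$ be the function $t\mapsto o(\bar v(t+\psi,\pi),\pi)$. Its \emph{rank} is the dimension of the span of its partial derivatives with respect to $(\psi,\pi)$.

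Changing $\psi$, $\sigma$, $\alpha$ or $\beta$ only shifts or rescales time and rescales the two components. So the rank depends only on $(p,c)$. It is bounded, integer-valued and lower semicontinuous, and therefore locally constant on an open dense subset of $\mathcal P$. Let $(p^\circ,c^\circ)$ belong to this subset.

By the second assumption, $\Sigma$ is not a constant function of time, so $\partial_\psi\Sigma\ne0$. We can thus split the coordinates as $\pi=(s,\bar s)$, in such a way that $\partial_\psi\Sigma$ and the derivatives $\partial_s\Sigma$ form a basis of the span at $(0,\pi^\circ)$.

Choose as many scalar evaluations of $\Sigma$ as the rank, with invertible Jacobian in $(\psi,s)$. They define a submersion near $(0,\pi^\circ)$. By constancy of the rank, its differential has the same kernel as that of $\Sigma$, so $\Sigma$ is constant on its local fibres. The implicit function theorem now gives, for $\pi$ near $\pi^\circ$ and $\bar q$ near $\bar s^\circ$, a pair $(\psi^*,s^*)$ near $(0,s^\circ)$, depending smoothly on $(\pi,\bar q)$, with
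\begin{equation}\label{eq:match}
\Sigma(\psi^*,s^*,\bar q)=\Sigma(0,\pi).
\end{equation}
Both $T(s^*,\bar q)$ and $T(\pi)$ are periods of this function, and they are close to each other. The function is $C^1$-close to a non-constant one, so its minimal period is bounded below. Hence $T(s^*,\bar q)=T(\pi)$.

\emph{Step 3: the internal model.} Give the controller the variables $\hat v$ and $\hat s$. With $\hat\pi=(\hat s,\bar q)$ and auxiliary inputs $u=(u_1,u_2,u_3)$, set
\begin{equation}\label{eq:copy}
\hat v'=f(\hat v,\hat\pi)+u_1,\qquad\hat s'=u_2,\qquad h=o_2(\hat v,\hat\pi)+u_3.
\end{equation}
The controller has access to the errors
$$m=\big(y_1-o_1(\hat v,\hat\pi),\ y_2-y_1\big).$$
By \eqref{eq:match}, for $u=0$ the system \eqref{eq:plant}, \eqref{eq:copy} has a periodic orbit on which $e=0$, $m=0$, $\hat s=s^*$, and $v$ follows the ideal orbit. This \emph{target orbit} depends smoothly on $(\pi,\bar q)$.

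Linearize along it at $\pi=\pi^\circ$ and $\bar q=\bar s^\circ$, and write $\delta v$, $\delta e$ and so on for the variations. Put $\delta\bar v=(\delta v,-\delta v_1/v_1^2)$. The tangent to the orbit is a solution with zero output. The normal bundle of a closed curve in Euclidean space is trivial, so the quotient by the tangent is a periodic linear system $(\mathsf A,\mathsf B,\mathsf C)$, with input $u$ and output $\delta m$. We check both hypotheses of Theorem~\ref{thm:periodic}.

For the first, since $v_1>0$ we can choose $u_3$ so that $\delta e'=-\delta e$. Then $\delta v$ solves the variational equation of the ideal system with an exponentially decaying forcing, and so approaches a constant multiple of $v'$. Choose $u_1$ and $u_2$ so that $\delta\hat v-\delta\bar v$ and $\delta\hat s$ decay. The whole variation then approaches a multiple of the tangent.

For the second, let $u=0$ and $\delta m\equiv0$. Then $\delta e\equiv0$ and $\delta\hat s$ is constant. The difference $d=\delta\hat v-\delta\bar v$ satisfies
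$$d'=\partial_{\bar v}f\,d+\partial_sf\,\delta\hat s,\qquad\partial_{\bar v}o\,d+\partial_so\,\delta\hat s\equiv0.$$
The two components of the last identity are $\delta m_1=0$ and $\delta e'=0$. Since the orbit of $f$ is hyperbolic and attracting, there is $\psi\in\RR$ with
$$d-\psi\,\partial_t\bar v-\partial_s\bar v\,\delta\hat s\to0.$$
Hence the function $\psi\,\partial_\psi\Sigma+\partial_s\Sigma\,\delta\hat s$ tends to $0$ as $t\to\infty$. It has the form $P_0(t)+tP_1(t)$ with $P_0$ and $P_1$ periodic, so it vanishes identically. By the choice of $s$, we get $\psi=0$ and $\delta\hat s=0$. Thus $d\to0$, and the variation again approaches a multiple of the tangent.

\emph{Step 4: stabilization and realization.} Take $\mathsf K$ and $\mathsf L$ from Theorem~\ref{thm:periodic}, and add the observer
$$\hat z'=(\mathsf A+\mathsf B\mathsf K-\mathsf L\mathsf C)\hat z+\mathsf Lm,\qquad u=\mathsf K\hat z.$$
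In terms of the transverse variation and the observation error, the linearized closed loop is block triangular. Its diagonal blocks are $\mathsf A+\mathsf B\mathsf K$ and $\mathsf A-\mathsf L\mathsf C$, so it is exponentially stable.

The coefficients of the observer have period $T(\pi^\circ)$, and are therefore continuous functions of the point $\hat v$ on its nominal orbit. Replace them by polynomials in $\hat v$ with rational coefficients, close enough on that orbit to preserve stability. They multiply only $\hat z$ and $m$. So the target orbit, extended by $\hat z=0$, remains an exact solution for all nearby $(\pi,\bar q)$. It is hyperbolic and attracting at the nominal values, and hence at nearby values. Fix a nearby rational $\bar q$.

The controller now has state $\zeta=(\hat v,\hat s,\hat z)$. It is polynomial with rational coefficients and affine in $(y_1,y_2)$, and $h$ depends only on $\zeta$. So it has the form required by Theorem~\ref{thm:realization}.

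A hyperbolic attracting orbit has a Lyapunov function that is quadratic in the transverse coordinates, and this function persists for nearby parameters. Consequently, there are a neighbourhood $\mathcal U$ of the nominal target orbit and a compact set $\mathcal U'\supset\mathcal U$, on which $x_A$ and $x_{A^\star}$ are positive, with the following property. For $\pi$ near $\pi^\circ$, and under sufficiently small exponentially decaying errors, solutions that start in $\mathcal U$ stay in the interior of $\mathcal U'$ and approach the target orbit exponentially fast.

Let $K$ be the projection of $\mathcal U'$ on $\zeta$. Choose $M$ so that the required bounds on the ports and their derivatives hold strictly on $\mathcal U'$, for errors of size at most $1$. Apply Theorem~\ref{thm:realization} with $\delta$ small, and restrict the initial states to those with $(v,e,\zeta)$ near the nominal target orbit. For $p$ near $p^\circ$, the vector $\pi$ is near $\pi^\circ$. By continuity, the hypotheses of that theorem hold for all times. Hence the species of the network are confined, $v$ approaches the ideal orbit, and $x_A-c\,x_{A^\star}=ce$ decays exponentially. The gain $c=a_1/a_2$ depends only on the rate constants.
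\end{proof}

\end{document}
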